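\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{{\rm e}}
\allowdisplaybreaks
\begin{document}

\title{The Memory Cost of Self-Tuning Preemption \\ for AoI Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a bufferless single-source status update system with Poisson arrivals of known rate. The service time distribution is unknown, apart from a bound $\rho\ge 32$ on the load. Akar et al.\ tune an update age-dependent preemption probability to a known distribution. We determine how much memory the system needs to do this tuning by itself. A controller has $N$ modes, each with its own preemption function. It changes mode at random according to the outcome and lifetime of each served update, and it does not observe the age of information (AoI). We compare its long-run performance with that of the best causal policy that knows the distribution. For average peak AoI (PAoI), the best worst-case ratio is $\Theta(1+\ln\rho\,\ln(2N)/N)$ for all $N$. For average AoI, the same formula holds when $N\ge\ln\rho$, while the ratio is polynomial in $\rho$ for every fixed $N$. Hence $\Theta(\ln\rho\,\ln\ln\rho)$ modes are necessary and sufficient for a constant ratio in either metric. The main lower bound rests on a perturbation inequality for finite Markov chains.
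\end{abstract}

\section{Introduction}
A monitor that tracks a remote source needs fresh updates, and the standard measures of freshness are age of information (AoI) \cite{kaul} and peak AoI (PAoI) \cite{costa}. When service times vary widely, both can be reduced by letting a new update replace the one in service. Akar et al.\ \cite{akar} analyze policies in which this happens with a probability $p(x)$ that depends on the age $x$ of the update in service. They tune two such policies by line search, probabilistic preemption (PP) and threshold-based preemption, and report AoI reductions of up to $18.99\%$ for a lognormal example.

This tuning takes the whole service time distribution as input. We ask how far the approach extends when only a bound $\rho$ on the load is available. We allow a controller to switch among $N$ policies of the type in \cite{akar}, with the index of the current policy as its only memory.

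A natural guess is that $N$ of order $\ln\rho$ is enough. Indeed, a fixed list of about $\log_2\rho$ PP policies always contains one within a constant factor of optimal. We show that the guess is wrong: finding the right entry of the list costs a further factor of $\ln\ln\rho$ in the number of modes.

Our contributions, all for long-run averages, are as follows.
\begin{itemize}
\item We determine the worst-case PAoI loss of the best $N$-mode controller up to absolute constants, for every $N$.
\item We do the same for average AoI when $N\ge\ln\rho$. We also show that the AoI loss is $\Omega(\rho^{1/(3N)})$ for every $N$.
\item We prove an inequality that limits the total response of an $N$-state Markov chain to many different perturbations. It requires neither reversibility nor small perturbations, and it is the source of the $\ln\ln\rho$ factor.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:aoi} defines the metrics. Section~\ref{sec:model} gives the model and the two theorems, which are proved in Section~\ref{sec:method}. Section~\ref{sec:discussion} discusses them, and Section~\ref{sec:conclusions} concludes.

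\section{Related Work}
\label{sec:related}
We begin with known service time distributions. The authors of \cite{champati} show that a fixed preemption threshold minimizes PAoI when updates are generated on request. The analysis of \cite{akar} is extended to several sources in \cite{moltafet}. Policies that also use the instantaneous AoI are studied in \cite{liyana}, and \cite{li} derives optimality equations over causal policies.

For unknown statistics, \cite{tang} learns the waiting time before sampling, including a variant with timeouts, and \cite{inoue} learns an operating rate. The work in \cite{cayci} learns restart times in a bandit model. These algorithms keep real-valued estimates and have no memory constraint.

For a single task, Luby et al.\ \cite{luby} show that restarting without knowledge of the run time distribution costs a logarithmic factor in the worst case; see \cite{scaman} for refinements. The case $N=1$ of our PAoI result is a counterpart of their theorem. From \cite{luby} we take the ideas of sharing time equally among geometric scales, and of hiding one good scale among many.

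Learning with a finite randomized automaton goes back to Hellman and Cover \cite{hellman,cover}, who treat two hypotheses and two-armed bandits. Our controllers adapt their device of a chain of states with rare transitions. In our problem the number of alternatives grows with $\rho$, and the issue is whether they can share states. Entrywise perturbation bounds such as \cite{ocinneide} do not settle this, since they allow each alternative separately a change that is exponential in $N$. Lemma~\ref{lem:sens} shows that the alternatives must divide one exponent of order $N$ among themselves. One step of its proof combines Foster's resistance identity \cite{foster} with the known comparison between a chain and its symmetrization (see \cite{landim}).

\section{AoI and PAoI}
\label{sec:aoi}
Let $R_k$ be the time of the $k$th reception and $U_k$ the service time of the update received then, with $R_0=U_0=0$. Cycle $k$ is the interval $[R_k,R_{k+1})$, of length $V_k$. During this cycle the AoI is $\Delta(t)=U_k+t-R_k$, and its peak is $\Phi_k=U_k+V_k$. To cover non-ergodic policies, we define
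\begin{align*}
\bar\Delta&=\E\Big[\limsup_{T\to\infty}\frac1T\int_0^T\Delta(t)\,dt\Big],\\
\bar\Phi&=\E\Big[\limsup_{n\to\infty}\frac1n\sum_{k<n}\Phi_k\Big].
\end{align*}
Both are infinite if receptions stop with positive probability.

We need two elementary estimates. First, suppose that $n/R_n$ converges almost surely to a possibly random reception rate $\gamma$. Cycle $k$ has peak at least $V_k$ and area at least $V_k^2/2$. By the Cauchy--Schwarz inequality,
\begin{equation}
\bar\Phi\ge\E[1/\gamma],\qquad \bar\Delta\ge\E[1/(2\gamma)].
\label{eq:lower}
\end{equation}
Second, a bufferless system has $U_k\le V_{k-1}$. Cycle $k$ then has peak at most $V_{k-1}+V_k$ and area at most $V_{k-1}^2/2+V_k^2$. If the averages of $V_k$ and $V_k^2$ converge almost surely to constants $\E[V]$ and $\E[V^2]$, then
\begin{equation}
\bar\Phi\le2\E[V],\qquad \bar\Delta\le\frac{3\E[V^2]}{2\E[V]}.
\label{eq:upper}
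\end{equation}

\section{System Model}
\label{sec:model}
Updates arrive at an initially idle server as a Poisson process of known rate. We choose the time unit so that this rate is one. Service times are i.i.d.\ copies of $S\ge0$, with cdf $F$ and $\bar F=1-F$, and are independent of the arrivals. An update can enter service only on arrival, and a preempted update is lost. The designer knows only that $F$ belongs to
\[
\mathcal F_\rho=\{F:\E[S]\le\rho\},\qquad \rho\ge32.
\]

A \emph{rule} is a measurable function $p:[0,\infty)\to[0,1]$. Under this rule, an arrival that finds an update of age $x$ in service preempts it with probability $p(x)$, and is discarded otherwise. An arrival at an idle server is always served. The rule $p\equiv\theta$ is denoted by PP$(\theta)$.

An \emph{$N$-mode controller} has at most $N$ modes, one of which is initial, and a rule $p_m$ for each mode $m$. Whenever an update leaves the server, the next mode is drawn at random. Its law may depend in any measurable way on the current mode, on the time the update spent in service, and on whether it was completed or preempted. The controller may depend on $\rho$ but not on $F$. For $N=1$ we recover the policies of \cite{akar}.

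Let $\Delta^*(F)$ and $\Phi^*(F)$ be the infima of $\bar\Delta$ and $\bar\Phi$ over all causal bufferless policies that know $F$. These policies may use the entire history, including the AoI. They may also reject any arrival and abort service at any time. They do not see a service time before it ends. We define the \emph{prices}
\begin{align*}
P_\Delta(N,\rho)&=\inf\ \sup_{F\in\mathcal F_\rho}\bar\Delta/\Delta^*(F),\\
P_\Phi(N,\rho)&=\inf\ \sup_{F\in\mathcal F_\rho}\bar\Phi/\Phi^*(F),
\end{align*}
where the infima are over $N$-mode controllers. Put
\[
\Psi=1+\frac{\ln\rho\,\ln(2N)}{N}.
\]
Our goal is to prove the next two theorems. The constants $c,C>0$, and those implied by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, are absolute.

\begin{theorem}
\label{thm:paoi}
For all $N\ge1$ and $\rho\ge32$,
\[
c\,\Psi\le P_\Phi(N,\rho)\le C\,\Psi.
\]
\end{theorem}

\begin{theorem}
\label{thm:aoi}
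For all $N\ge1$ and $\rho\ge32$,
\[
c\max\{\Psi,\rho^{1/(3N)}\}\le P_\Delta(N,\rho)\le C\rho^{32/N}\Psi.
\]
In particular, $P_\Delta(N,\rho)=\Theta(\Psi)$ when $N\ge\ln\rho$.
\end{theorem}

\section{Analytical Method}
\label{sec:method}
We first collect the statistics of a single update and use them to estimate the benchmarks. We then prove the perturbation inequality and the lower bounds. Finally, we construct the controllers.

\subsection{Lifetime of an Update}
As in \cite{akar}, we start from one update served under a rule $p$. Let $g(x)=\exp(-\int_0^xp(y)\,dy)$. This function is nonincreasing, and $g(x)\ge\e^{-x}$. The lifetime $T$ of the update satisfies $\Pr(T>x)=g(x)\bar F(x)$. The completion probability is $q=\E[g(S)]$, and the service time of a completed update has law $g(s)F(ds)/q$. Write
\begin{align*}
a&=\E[T]=\int_0^\infty g(x)\bar F(x)\,dx,\\
b&=\tfrac12\E[T^2]=\int_0^\infty xg(x)\bar F(x)\,dx.
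\end{align*}
Since $1-q=\int pg\bar F\le a$, and by Jensen's inequality,
\begin{equation}
a+q\ge1,\qquad q\ge\E[\e^{-S}]\ge\e^{-\rho}.
\label{eq:aq}
\end{equation}

Suppose that one rule is used throughout a cycle. The cycle consists of a unit-mean exponential idle time and an independent busy time $W$. The busy time equals $T$, plus an independent copy of $W$ if the update is preempted. Hence $\E[W]=a/q$ and $\E[W^2]\le2b/q+2(a/q)^2$. The first two moments $v$ and $v^{(2)}$ of the cycle length therefore satisfy
\begin{equation}
v=(a+q)/q,\qquad v^{(2)}\le2v^2+2b/q.
\label{eq:cycle}
\end{equation}

Define $\phi(\theta)=\theta\,\E[\e^{-\theta S}]$ for $0<\theta\le1$. For PP$(\theta)$ we have $q=\phi(\theta)/\theta$ and $a=(1-q)/\theta$. Also,
\[
b=\int_0^\infty\!\!\int_y^\infty\e^{-\theta x}\bar F(x)\,dx\,dy\le a/\theta,
\]
because $\bar F$ is nonincreasing. Thus \eqref{eq:cycle} gives
\begin{equation}
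\frac{1-q}{\phi(\theta)}\le v\le\frac1{\phi(\theta)},\qquad
v^{(2)}\le\frac{4v}{\phi(\theta)}\le\frac4{\phi(\theta)^2}.
\label{eq:pp}
\end{equation}
By \eqref{eq:upper}, both metrics of PP$(\theta)$ are at most $6/\phi(\theta)$.

For an $N$-mode controller, we attach the subscript $m$ to the quantities of rule $p_m$. The modes of successive served updates form a finite Markov chain. Consider a recurrent class with stationary law $\nu$, and let $\hat q,\hat a,\hat b$ be the $\nu$-averages of $q_m,a_m,b_m$. Each completion is followed by an idle time of mean one. On the event that the chain enters this class, the strong law gives
\begin{equation}
\gamma=\hat q/(\hat a+\hat q).
\label{eq:rate}
\end{equation}

\subsection{Performance with a Known Distribution}
Define $L=L(F)\ge1$ by
\[
1/L=\max_{0<\theta\le1}\phi(\theta).
\]
Since $(\ln\phi)'(\theta)\ge1/\theta-\E[S]$, the maximum is attained at some $\theta^*\in[1/\rho,1]$.

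\begin{lemma}
\label{lem:bench}
Both $\Delta^*(F)$ and $\Phi^*(F)$ lie in $[L/(4\e),6L]$. Moreover, every rule has $v\ge L/(2\e)$.
\end{lemma}

\begin{proof}
PP$(\theta^*)$ gives the upper bound. Next, take $y$ with $F(y)>0$, and let $\bar s=\E[S\mid S\le y]$. Note that $\bar s\le\E[\min(S,y)]$. For $\theta=1/(1+\bar s)$, Jensen's inequality gives $\phi(\theta)\ge\theta F(y)/\e$. Hence, for all $y\ge0$,
\begin{equation}
F(y)\le\frac{\e}{L}\big(1+\E[\min(S,y)]\big).
\label{eq:cutoff}
\end{equation}
Averaging over a random $y$ with survival function $g$ gives $q\le\e(1+a)/L$. By \eqref{eq:aq}, $1+a\le2(a+q)$, so $v\ge L/(2\e)$.

Now fix a causal policy and a time interval of length $w$. For an update that arrives in the interval, let $Y$ be the time it would spend in service within the interval if its service never ended. By causality, $Y$ and the arrival time are jointly independent of this update's service time $S$. The update occupies the server for $\min(S,Y)$ within the interval, and it is received there only if $S\le Y$.

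Apply \eqref{eq:cutoff} with $y=Y$ and sum over the arrivals. Their expected number is $w$, and their total occupation time is at most $w$. So the expected number of updates that both arrive and are received in the interval is at most $w/w_0$, where $w_0=L/(2\e)$. Markov's inequality gives
\[
\Pr(\Delta(t)\le w)\le\frac w{w_0},\qquad
\Pr\Big(\frac{R_n}n\le w\Big)\le\frac w{w_0}
\]
for all $t>w$ and all $n$. Therefore $\min(\Delta(t),w_0)$, for $t>w_0$, and $\min(R_n/n,w_0)$ have means at least $w_0/2$. Since $\sum_{k<n}\Phi_k\ge R_n$, the reverse Fatou lemma yields $\bar\Delta,\bar\Phi\ge w_0/2$.
\end{proof}

\subsection{Sensitivity of a Finite Markov Chain}
Consider an irreducible continuous-time Markov chain (CTMC) on $N$ states, with stationary law $\pi$. We describe it by a finite list of transitions. Transition $k$ leads from $x_k$ to $y_k\ne x_k$ at rate $c_k>0$. Several transitions may join the same two states.

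\begin{lemma}
\label{lem:sens}
There are numbers $\ell_k\ge0$, depending only on this list, such that $\sum_k\ell_k\le2(N-1)$ and the following holds. For any numbers $t_k\ge0$, the stationary law $\pi'$ of the chain with rates $(1+t_k)c_k$ satisfies
\[
\pi'(x)\le\pi(x)\prod_k(1+t_k\ell_k)\quad\text{for every state }x.
\]
\end{lemma}

\begin{proof}
Let $f_k=\pi(x_k)c_k$ and $\chi_k=\mathbf 1_{y_k}-\mathbf 1_{x_k}$. Define
\[
(Aw)(x)=\sum_{k:\,y_k=x}f_k\big(w(x)-w(x_k)\big).
\]
The flow $f$ is conserved at every state. Hence $(Aw)(x)$ is the net outflow from $x$ under the signed measure $w\pi$. In particular, the entries of $Aw$ sum to zero.

\emph{Minimum principle.} If $Aw\ge0$ outside a nonempty set $X$, then $w$ attains its minimum in $X$. Indeed, let $x\notin X$ be a minimizer. Every term of $(Aw)(x)$ is nonpositive, so every term is zero, and all predecessors of $x$ are minimizers. By irreducibility, repeating this step reaches $X$.

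It follows that the kernel of $A$ consists of the constants, so its range consists of all vectors with zero sum. Choose $u_k$ with $Au_k=\chi_k$. The minimum principle, applied to $u_k$ and $-u_k$, shows that $u_k$ is smallest at $x_k$ and largest at $y_k$. Set
\[
\kappa_k=\chi_k^{\sf T}u_k=\max u_k-\min u_k,\qquad \ell_k=f_k\kappa_k.
\]

\emph{Sum of the $\ell_k$.} The matrix $Q=\sum_kf_k\chi_k\chi_k^{\sf T}$ is positive semidefinite of rank $N-1$, and its range contains every $\chi_k$. Flow conservation gives $w^{\sf T}Aw=\frac12w^{\sf T}Qw$ for all $w$. Hence $u_k^{\sf T}Qu_k=2\kappa_k$. With $Q^+$ the pseudoinverse, the Cauchy--Schwarz inequality gives
\[
\kappa_k^2\le(\chi_k^{\sf T}Q^+\chi_k)(u_k^{\sf T}Qu_k)
=2\kappa_k\,\chi_k^{\sf T}Q^+\chi_k.
\]
Therefore $\sum_k\ell_k\le2\operatorname{tr}(Q^+Q)=2(N-1)$.

\emph{The perturbed chain.} Let $h=\pi'/\pi$ and $h_k=h(x_k)$. The balance equations for $\pi'$ read $Ah=\sum_kt_kf_kh_k\chi_k$. Thus
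\begin{equation}
h=\text{constant}+\sum_kt_kf_kh_ku_k.
\label{eq:h}
\end{equation}
Number the transitions so that $h_1\le h_2\le\cdots$. Let $z$ minimize $h$, and put $h_0=h(z)\le1$.

Fix $i\ge1$, and let $w=\sum_{k\ge i}t_kf_kh_ku_k$. Then $Aw\ge0$ outside $\{x_k:k\ge i\}$, so $w$ has a minimizer $x^*$ in this set. We have $h(x^*)\ge h_i$ and $w(x^*)\le w(z)$. Evaluating \eqref{eq:h} at $x^*$ and at $z$ gives
\[
h_i\le h(x^*)\le h_0+\sum_{k<i}t_k\ell_kh_k.
\]
By induction, $h_i\le h_0\prod_{k<i}(1+t_k\ell_k)$. One more use of \eqref{eq:h} gives
\[
\max h\le h_0+\sum_kt_k\ell_kh_k\le h_0\prod_k(1+t_k\ell_k).\qedhere
\]
\end{proof}

\subsection{Derivation of the Lower Bounds}
Let $D=\rho/2$, and let $G_s$ be the uniform law on $[s,2s]$. Every mixture of laws $G_s$ with $s\le D$ belongs to $\mathcal F_\rho$. Fix an arbitrary $N$-mode controller.

\subsubsection{The bound $c\Psi$ for both metrics}
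We use a distribution with $n$ equally useful time scales, and then make one scale better by a factor $1+t$. Put
\[
n=\lfloor\log_4D\rfloor\ge2,\qquad t=\frac{n\ln(2N)}{8N}\le n.
\]
For $i=0,1,\dots,n$, define
\[
F_i=\frac1{Z_i}\Big(G_D+\sum_{j=1}^n\big(1+t\mathbf 1_{\{j=i\}}\big)\frac{2^j}{D}\,G_{2^j}\Big).
\]
The normalizing constant satisfies $Z_i\le1+(2+n)2^n/D\le2$. For $i\ge1$, evaluating $\phi$ at $2^{-i}$ gives
\begin{equation}
L(F_i)\le2\e^2D/(1+t).
\label{eq:Li}
\end{equation}

For each mode $m$, let
\[
M_m=\int_0^Dg_m(x)\,dx,\qquad \eta_{mj}=\frac{2^jg_m(2^j)}{M_m}.
\]
Since $g_m$ is nonincreasing, $\sum_j\eta_{mj}\le2$ and $Dg_m(D)\le M_m$. Under $F_i$ with $i\ge1$, it follows that
\begin{equation}
Z_ia_m\ge M_m,\qquad Z_iq_m\le M_m(3+t\eta_{mi})/D.
\label{eq:permode}
\end{equation}

Let $K_s(m,m')$ be the probability that an update served in mode $m$, with service time drawn from $G_s$, is followed by mode $m'$. This kernel does not depend on $i$. We associate a CTMC with $F_i$ as follows. For each component $G_s$ and each pair $m\ne m'$, include a transition from $m$ to $m'$. Its rate is $K_s(m,m')/M_m$ times the coefficient of $G_s$ in $Z_iF_i$. We omit transitions of rate zero and modes unreachable from the initial mode. These are the same for all $i$.

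This CTMC is a time change of the mode chain under $F_i$. It has the same recurrent classes and the same probabilities of entering them. Within a class, its stationary law is proportional to $\nu_mM_m$. Let $\pi_i$ be its limiting law from the initial mode. Applying \eqref{eq:rate} and \eqref{eq:permode} in each class, and averaging over the classes, we obtain
\begin{equation}
\E[\gamma]\le\frac1D\Big(3+t\sum_m\pi_i(m)\eta_{mi}\Big)
\quad\text{under }F_i.
\label{eq:gammai}
\end{equation}

We next compare $\pi_i$ with $\pi_0$. Add to each CTMC a transition of rate $\varepsilon$ from every other mode to the initial mode. The resulting chain is irreducible. Its stationary law is the law of the original CTMC at an independent exponential time of rate $\varepsilon$, so it tends to $\pi_i$ as $\varepsilon\to0$.

Chain $i$ is obtained from chain $0$ by multiplying the rates of component $G_{2^i}$ by $1+t$. These sets of transitions are disjoint for different $i$. Apply Lemma~\ref{lem:sens} to chain $0$, and let $\Lambda_i$ be the sum of $\ell_k$ over the $i$th set. Letting $\varepsilon\to0$ along a subsequence on which all $\Lambda_i$ converge, we get
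\[
\pi_i\le\e^{t\Lambda_i}\pi_0,\qquad\sum_{i=1}^n\Lambda_i\le2N.
\]

Put $\bar\eta_i=\sum_m\pi_0(m)\eta_{mi}$. Then $\sum_i(\Lambda_i/N+\bar\eta_i)\le4$, so some $i\ge1$ has $\Lambda_i\le4N/n$ and $\bar\eta_i\le4/n$. For this $i$,
\[
t\sum_m\pi_i(m)\eta_{mi}\le\frac{4t}n\,\e^{4Nt/n}
=\frac{\ln(2N)}{\sqrt{2N}}\le1.
\]
Thus \eqref{eq:gammai} gives $\E[\gamma]\le4/D$. By \eqref{eq:lower} and Jensen's inequality, both metrics are at least $D/8$ under $F_i$. Lemma~\ref{lem:bench} and \eqref{eq:Li} now show that both prices are at least
\[
\frac{1+t}{96\,\e^2}=\Omega(\Psi).
\]

\subsubsection{The bound $c\rho^{1/(3N)}$ for average AoI}
For each of the $N+1$ values $s=D^{k/N}$, $k=0,\dots,N$, consider the law $(G_s+G_D)/2$. It has $L\le2\e^2s$. Let $H$ be the largest value of $\bar\Delta/s$ among these laws. By Lemma~\ref{lem:bench}, it suffices to show that $H=\Omega(\rho^{1/(3N)})$.

Fix $s$. In a recurrent class, the time average of the AoI is at least $1/(2\gamma)$. It is also at least $\hat b/(\hat a+\hat q)$, because the AoI is never below the age of the update in service. Hence some class satisfies
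\[
\hat a+\hat q\le2Hs\,\hat q,\qquad
\hat b\le Hs(\hat a+\hat q)\le2H^2s^2\hat q.
\]
Since $q_m\le g_m(s)$, some mode $m$ of this class satisfies
\begin{equation}
Hs\,a_m+b_m\le4H^2s^2g_m(s).
\label{eq:goodmode}
\end{equation}
By the pigeonhole principle, two of the values, $s<s'$, yield the same mode $m$.

Under each of these laws, $a_m\ge xg_m(x)/2$ and $b_m\ge x^2g_m(x)/4$ for all $x\le D$. Use \eqref{eq:goodmode} for $s$ with $x=s'$, and for $s'$ with $x=s$. This gives
\begin{align*}
(s')^2g_m(s')&\le16H^2s^2g_m(s),\\
s\,g_m(s)&\le8Hs'g_m(s').
\end{align*}
Multiplying, we obtain $128H^3\ge s'/s\ge D^{1/N}\ge\rho^{1/N}/2$. This completes the lower bounds of both theorems.

\subsection{Derivation of the Upper Bounds}
\subsubsection{Rules}
Take an integer $1\le K\le\log_2\rho$, and let $\Gamma=\rho^{1/K}\ge2$. For $k=1,\dots,K$, put $\theta_k=\Gamma^{-k}$ and $\phi_k=\phi(\theta_k)$. Some $k$ has $\theta_k\le\theta^*\le\Gamma\theta_k$, and then $\phi_k\ge1/(\Gamma L)$.

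Split $\{1,\dots,K\}$ into $J$ nonempty blocks $\mathcal B_j$, each of size at most $B=\lceil K/J\rceil$. Define
\[
\omega_j=\sum_{k\in\mathcal B_j}\theta_k\le1,\qquad
r_j=\sum_{k\in\mathcal B_j}\phi_k,\qquad r_*=\max_jr_j.
\]
Then $r_*\ge1/(\Gamma L)$. \emph{Block rule $j$} is given by
\[
g(x)=\frac1{\omega_j}\sum_{k\in\mathcal B_j}\theta_k\e^{-\theta_kx}.
\]
It is a valid rule because $p=-g'/g$ is an average of the $\theta_k$. The quantities $q$ and $a$ are linear in $g$, and PP$(\theta)$ has $\theta(a+q)\le1$. Block rule $j$ therefore satisfies
\begin{equation}
\omega_jq=r_j,\qquad v\le B/r_j.
\label{eq:block}
\end{equation}

This already settles $N<32$. With $K=\lfloor\log_2\rho\rfloor$ we have $\Gamma\le4$, and the single block rule for $J=1$ has $\bar\Phi\le8KL=O(\Psi L)$. For average AoI, PP$(1/\rho)$ has $\bar\Delta\le6\e\rho=O(\rho^{32/N}L)$. Lemma~\ref{lem:bench} turns these into the required bounds. From now on, $N\ge32$.

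\subsubsection{Tree controllers}
Arrange at most $N$ modes as a rooted tree whose leaves all have the same depth. The root uses PP$(1)$. Every other mode $m$ has a block rule or a rule PP$(\theta_k)$, and a weight $\beta_m\in(0,1]$. Fix $\delta\in(0,1]$.

The mode changes only at receptions. After a reception with service time $s$ in mode $m$, the controller
\begin{itemize}
\item moves to each child $m'$ with probability $\beta_{m'}/(2N)$;
\item moves to the parent, if there is one, with probability $\delta\e^{-s}/(2Ng_m(s))$;
\item stays in $m$ otherwise.
\end{itemize}
These probabilities are valid because $g_m(s)\ge\e^{-s}$.

Averaged over $s$, the probability of moving to the parent is $\delta\E[\e^{-S}]/(2Nq_m)$. The modes of successive cycles form an irreducible Markov chain on a tree. By detailed balance, its stationary law $\xi$ satisfies
\begin{equation}
\frac{\xi(m')}{\xi(m)}=\frac{\beta_{m'}q_{m'}}{\delta\,\E[\e^{-S}]}
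\ge\frac{\beta_{m'}}\delta
\label{eq:balance}
\end{equation}
for each child $m'$ of $m$. Let $\mu$ be $\xi$ conditioned on the leaves. Since the leaves have equal depth, $\mu(m)$ is proportional to the product of $\beta q$ over the non-root modes on the path to $m$, including $m$.

By \eqref{eq:balance}, the non-leaf modes have total probability at most $\delta/\min_m\beta_m$. By \eqref{eq:aq} and \eqref{eq:cycle}, the cycle moments of our finitely many rules are bounded uniformly over $\mathcal F_\rho$. We can therefore fix $\delta$, independently of $F$, so that the non-leaf modes have probability at most $1/2$ and contribute at most one to each of $\E[V]$ and $\E[V^2]$. Since $v_m,v_m^{(2)}\ge1$, this gives
\begin{gather}
\frac12\sum_m\mu(m)v_m\le\E[V]\le2\sum_m\mu(m)v_m,
\label{eq:leaf1}\\
\E[V^2]\le2\sum_m\mu(m)v_m^{(2)}.
\label{eq:leaf2}
\end{gather}

In both constructions below, we take
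\[
d=\lceil\log_2N\rceil,\qquad J=\min\{K,\lfloor N/(4d)\rfloor\}\ge1.
\]
Then $J\le2^d$ and $B\le1+8dK/N=O(\Psi)$.

\subsubsection{Average PAoI}
Let $K=\lfloor\log_2\rho\rfloor$, so that $\Gamma\le4$. Attach $J$ paths of $d$ modes to the root. Every mode on path $j$ uses block rule $j$ and weight $\omega_j$. This takes $1+Jd\le N$ modes.

By \eqref{eq:block}, the leaf of path $j$ has $\mu$-probability proportional to $r_j^d$. From \eqref{eq:leaf1} and H\"older's inequality,
\[
\E[V]\le2B\,\frac{\sum_jr_j^{d-1}}{\sum_jr_j^d}
\le\frac{2BJ^{1/d}}{r_*}\le16BL.
\]
By \eqref{eq:upper} and Lemma~\ref{lem:bench}, $P_\Phi=O(B)=O(\Psi)$. This proves Theorem~\ref{thm:paoi}.

\subsubsection{Average AoI}
A block rule occasionally keeps an update in service for a very long time, which can make $\E[V^2]$ large. We therefore use the block rules only to select a block, and use PP rules at the leaves.

Let $K=\min\{\lfloor\log_2\rho\rfloor,\lfloor N/4\rfloor\}$, so that $\Gamma\le4\rho^{5/N}$. Build the $J$ paths as before. For every $k\in\mathcal B_j$, attach a further path of two modes to the end of path $j$. Both new modes use PP$(\theta_k)$ and weight $\theta_k$. This takes $1+Jd+2K\le N$ modes.

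The leaf for $k\in\mathcal B_j$ has $\mu$-probability $r_j^d\phi_k^2/Z$, where $Z$ is a normalizing constant. Write $q_k$ and $v_k$ for the quantities of PP$(\theta_k)$, and put $\sigma_j=\sum_{k\in\mathcal B_j}\phi_k^2v_k$. From \eqref{eq:pp}, \eqref{eq:leaf1} and \eqref{eq:leaf2},
\begin{equation}
\E[V^2]\le\frac{8B}Z\sum_jr_j^d,\qquad
\E[V]\ge\frac1{2Z}\sum_jr_j^d\sigma_j.
\label{eq:moments}
\end{equation}

Call block $j$ \emph{good} if $r_j\ge r_*/2$. The other blocks contribute at most $J2^{-d}r_*^d\le r_*^d$ to $\sum_jr_j^d$. Hence the good blocks contribute at least half of this sum. For a good block there are two cases.
\begin{itemize}
\item The indices with $q_k\le1/2$ carry at least half of $r_j$. Then \eqref{eq:pp} gives $\sigma_j\ge\sum_{k\in\mathcal B_j}\phi_k(1-q_k)\ge r_j/4$.
\item The indices with $q_k>1/2$ carry more than half of $r_j$. Let $k$ be the smallest such index in the block. Since $\Gamma\ge2$, we have $r_j/2\le\sum_{l\ge k}\theta_l\le2\theta_k\le4\phi_k$. Lemma~\ref{lem:bench} then gives $\sigma_j\ge(r_j/8)^2L/(2\e)$.
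\end{itemize}
A good block has $r_j\ge1/(2\Gamma L)$, so $\sigma_j=\Omega(1/(\Gamma^2L))$ in both cases. Substituting in \eqref{eq:moments} and \eqref{eq:upper},
\[
\bar\Delta=O(B\Gamma^2L)=O(\rho^{10/N}\Psi L).
\]
Together with Lemma~\ref{lem:bench}, this proves Theorem~\ref{thm:aoi}.

\section{Discussion of the Results}
\label{sec:discussion}
Table~\ref{tab:orders} evaluates the theorems at three memory sizes.

\begin{table}[h]
\centering
\caption{Prices as $\rho\to\infty$.}
\label{tab:orders}
\begin{tabular}{lll}
\toprule
Modes $N$ & Average PAoI & Average AoI\\
\midrule
$1$ & $\Theta(\ln\rho)$ & $\Omega(\rho^{1/3})$ and $O(\rho)$\\
$\lceil\ln\rho\rceil$ & $\Theta(\ln\ln\rho)$ & $\Theta(\ln\ln\rho)$\\
$\lceil\ln\rho\,\ln\ln\rho\rceil$ & $\Theta(1)$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{table}

We note the following points.
\begin{itemize}
\item Either price stays bounded as $\rho\to\infty$ if and only if $N=\Omega(\ln\rho\,\ln\ln\rho)$. Storing a good preemption probability takes only $O(\ln\rho)$ modes.
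\item The lower bounds use distributions with bounded densities. They remain valid when the benchmark is only the tuned PP policy of \cite{akar}, since that policy supplies the upper bound in Lemma~\ref{lem:bench}.
\item The lower bounds allow mode changes at preemptions, whereas our controllers change mode only at receptions. This restriction therefore costs at most a constant factor in the PAoI price, and in the AoI price when $N\ge\ln\rho$.
\item The controllers use very small transition probabilities and may converge slowly. We give no finite-horizon guarantee, and we have not optimized the constants.
\end{itemize}

\section{Conclusions}
\label{sec:conclusions}
We studied finite-memory control of update age-dependent preemption in a bufferless system, when only the arrival rate and a load bound $\rho$ are known. A long-run average AoI or PAoI within a constant factor of the informed optimum requires $\Theta(\ln\rho\,\ln\ln\rho)$ modes, and this many suffice. The tradeoff between memory and loss is determined up to constants for PAoI at every memory size, and for AoI when $N\ge\ln\rho$. The exact AoI order for smaller $N$ remains open, as does the effect of letting the controller observe the instantaneous AoI.

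\end{document}
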